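# The Regret Exponent of Online Matching with Many Perishable Resources and Bilinear Rewards

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Customers arrive by known non-stationary Poisson processes and are booked into $J$ recurring, perishable resources of capacity $\gamma$. Mean rewards are bilinear in bounded $d$-dimensional features and linear in the service delay. Pan, Song, Zhao, and Truong (2020) bound the regret that remains once these rewards are known by $0.4J\sqrt\gamma$ per cycle. We ask how far this bound can be lowered.

**Academic / Practical Relevance:** This term recurs in every cycle, however much data has been collected. For unit-capacity slots, the bound is a constant fraction of total capacity.

**Methodology:** We solve the fluid linear program once and share a part of the capacity through a hierarchy of pools that respects expiry times. The lower bound packs many newsvendor problems into each cycle.

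**Results:** For known rewards, fixed $d\ge3$ and a fixed booking window, the optimal worst-case regret per cycle is $\Theta(J^{d/(d+2)}\sqrt{\gamma\ln J})$ if $\gamma\ge\ln J$, and $\Theta((\gamma J)^{d/(d+2)}(\ln J)^{2/(d+2)})$ otherwise. This holds against both the linear program and the hindsight optimum. The rate is $\Theta(\sqrt{\gamma J})$ for $d=1$, and lies within a factor $O((\ln J)^{3/2})$ of this for $d=2$.

**Managerial Implications:** When few features determine match quality, the loss per unit of capacity vanishes as the number of providers grows, even if each offers a single appointment per cycle.

*Key words:* Online matching, Perishable resources, Regret lower bounds

## 1. Introduction

An appointment platform lists many physicians, each with a few slots that expire at fixed times. The platform loses reward because it does not know the quality of each match, and also because demand is random. Data reduce the first loss but leave the second.

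Pan, Song, Zhao, and Truong (2020) study this setting with rewards that are bilinear in patient and physician features. Their algorithm first estimates the rewards and then allocates capacity. They bound the allocation loss one resource at a time, which gives $0.4\sum_j\sqrt{c_j}$ per cycle for capacities $c_j$. For $J$ resources of capacity $\gamma$ this is $0.4J\sqrt\gamma$, and they state a lower bound of the same order.

That analysis uses the features only for estimation. Features also help with allocation, because a surplus of patients at one physician can fill a shortage at a similar one. Expiry obstructs such substitution: by the time a shortage is observed, the patients who could have filled it have already been booked elsewhere.

We determine the net effect. For fixed feature dimension $d$, the factor $J$ can be replaced by $J^{\max\{1/2,\,d/(d+2)\}}$ up to logarithms, and by no smaller power. For $d\ne2$ our upper and lower bounds agree up to constants for every $J$ and $\gamma$. The upper bound allows unequal capacities, arbitrary known arrival rates and any number of customer types.

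Without expiry, the known worst-case exponent for bilinear matching with i.i.d. arrivals is $\max\{1/2,1-2/d\}$. Ours is the same expression with $d+2$ in place of $d$. For $d\ge3$ the rate also contains a logarithmic factor, which comes from booking customers into a slot as insurance before its own demand is seen.

## 2. Literature review

Three streams of work are relevant. Table 1 compares the closest results.

### 2.1. Feature-based and spatial matching

Chen, Kanoria, Kumar, and Zhang (2026) match i.i.d. customers to i.i.d. providers that never expire. For dot-product rewards and general bounded distributions, their regret per match in a market of size $n$ is $n^{-\min\{1/2,2/d\}}$ up to logarithms. This parallels static optimal transport (Manole and Niles-Weed 2024).

Kanoria (2021) studies distance costs with uniformly distributed locations and introduces the Hierarchical Greedy algorithm. We borrow the dyadic hierarchy with a reserve at each level. That paper also observes that time can act as an extra dimension, and its trade-off between idle supply and match distance suggests our exponent when distances are squared. Its supply does not expire, so a shortage can be covered after it appears. We label supply with sampled customers, an idea used by Yang and Yu (2024). Static matching under order constraints is studied by Leighton and Shor (1989).

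### 2.2. Online resource allocation

Vera and Banerjee (2021) and Bumpensanti and Wang (2020) obtain regret that is bounded in the market size when the sets of types and resources are fixed. Xu, Shen, Glynn, Ye, and Jaillet (2026) and Feng, Jiang, and Wang (2026) study non-stationary allocation from a single sample. Our question is how regret grows with the number of resources when their capacities may stay bounded.

### 2.3. Advance scheduling

Wang, Truong, and Bank (2015) and Stein, Truong, and Wang (2020) prove competitive ratios under non-stationary Poisson demand. Pan et al. (2020) use an algorithm from the first paper in their exploitation phase. Our algorithm can take its place.

| Work | Expiry | Arrivals | Regret for $J$ resources |
|---|---|---|---|
| Pan et al. (2020), allocation term | Yes | Non-stationary | $O(J\sqrt\gamma)$ |
| Chen et al. (2026), $\gamma=1$ | No | i.i.d. | $\tilde\Theta(J^{\max\{1/2,1-2/d\}})$ |
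| This paper | Yes | Non-stationary | $\tilde\Theta(J^{\max\{1/2,1-2/(d+2)\}}\sqrt\gamma)$ |

**Table 1.** Worst-case regret with known rewards. The benchmark of Chen et al. is the limiting hindsight optimum.

## 3. Problem formulation

### 3.1. Model

We use the model of Pan et al. (2020), with time measured in cycles. The horizon is $[0,K]$ and the booking window is an integer $W\ge1$.

Resource $j\in\{1,\dots,J\}$ has integer capacity $c_j\ge1$, a feature vector $y_j$ and an offset $s_j\in(0,1]$. Its occurrence in cycle $k$ is a *slot* with service time $s_{jk}=k-1+s_j$. Let $n=\sum_jc_j$.

There are finitely many customer types. Type $i$ has feature vector $x_i$ and arrives by an independent Poisson process with known bounded rate $\lambda_i(t)$. A customer arriving at time $t$ is immediately rejected or given one unit of a slot with $t\le s_{jk}\le t+W$. We call such slots *feasible*. The mean reward is

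$$r_{ijk}(t)=x_i^\top y_j+a(s_{jk}-t),\qquad x_i,y_j\in\mathbb R^d,\quad |x_i|,|y_j|\le1,\quad |a|W\le1, \tag{1}$$

where $|\cdot|$ is the Euclidean norm. A reward $x_i^\top Ay_j$, with $A$ of rank at most $d$ and operator norm at most one, takes this form after a singular value decomposition. Rewards are known except in Corollary 2.

### 3.2. Regret

Let $V^{LP}$ be the value of

$$\max_{\pi\ge0}\ \sum_{i,j,k}\int\pi_{ijk}(t)r_{ijk}(t)\,dt\quad\text{s.t.}\quad\sum_i\int\pi_{ijk}(t)\,dt\le c_j,\qquad\sum_{j,k}\pi_{ijk}(t)\le\lambda_i(t), \tag{2}$$

where $\pi$ vanishes on infeasible slots. Let $V^{HS}$ be the expected value of the best matching when all arrivals are known in advance. Let $V^*$ be the optimal online value with known rewards. Taking expectations of a hindsight matching gives a feasible solution of (2), so every online algorithm satisfies

$$V^{Alg}\le V^*\le V^{HS}\le V^{LP}.$$

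**Definition 1.** The *fluid regret* is $V^{LP}-V^{Alg}$. The *hindsight regret* is $V^{HS}-V^{Alg}$.

Pan et al. define regret as $V^*-V^{Alg}$, but derive their upper and lower bounds for the fluid regret. Our lower bounds concern only the two quantities in Definition 1.

**Lemma 1.** *There are an optimal solution $\pi$ of (2) and prices $p_{jk}\in[0,2]$ with the following property. Whenever $\pi_{ijk}(t)>0$, slot $(j,k)$ maximizes $r_{ijk}(t)-p_{jk}$ among feasible slots, and the maximum is nonnegative.*

*Proof.* The feasible set is weakly compact in $L^2$, so an optimum exists. The finitely many capacity constraints are strict at $\pi=0$, so they have Lagrange multipliers $p_{jk}\ge0$. The optimum maximizes the Lagrangian for almost every $t$. This gives the property after setting $\pi=0$ on a null set. A slot with positive price is used by $\pi$, so its price is at most $\max r\le2$. □

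## 4. Overview of Algorithm and Main Results

Define

$$P=\min\Big\{J,\frac n{\ln(en)}\Big\},\qquad\Lambda=\ln(eP),\qquad b=\Big\lceil\frac nP\Big\rceil,\qquad v=\sqrt{b/\Lambda},\qquad w=\lceil2v\Lambda\rceil .$$

Then $1\le\Lambda\le n/P\le b\le n$, $v\ge1$ and $vw\le3b$. The letters $C$ and $c$ denote positive constants that may change between occurrences. The constant $C$ depends only on $d$, and $c$ depends only on $d$ and $W$.

### 4.1. Retain-and-Pool algorithm

The Retain-and-Pool algorithm (RP) has three steps.

1. **Plan.** Mark an arrival $(i,t)$ with slot $(j,k)$ with probability $\pi_{ijk}(t)/\lambda_i(t)$, and discard unmarked arrivals. Split each slot into $\lceil c_j/b\rceil$ pieces of integer capacity at most $b$. Divide its marked customers among the pieces at random, in proportion to capacity. From now on these pieces are the slots. They receive independent Poisson streams of *planned* customers.
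2. **Retain.** Each slot serves its planned customers up to a quota and forwards almost all the others (Section 5).
3. **Pool.** Capacity outside the quotas is placed in pools that serve the forwarded customers (Section 6).

### 4.2. Main results

Let

$$\Phi_d=\begin{cases}\sqrt n,&d=1,\\ \sqrt n\,\Lambda^{3/2},&d=2,\\ \sqrt{n\Lambda}\;P^{\frac{d-2}{2d+4}},&d\ge3.\end{cases}$$

**Theorem 1.** *On every instance, $V^{LP}-V^{RP}\le CK\Phi_d$.*

**Theorem 2.** *Fix any positive integers $d,W,J,\gamma,K$, and let all $c_j=\gamma$.*

*(a) If $d\neq2$, some instance has $V^{HS}-V^*\ge cK\Phi_d$.*

*(b) If $d=2$, some instance has $V^{HS}-V^*\ge cK\sqrt n$, and some instance has $V^{LP}-V^*\ge cK\sqrt{n\Lambda}$.*

*(c) Some instance with constant arrival rates has $V^{LP}-V^*\ge cK\sqrt\gamma\,J^{d/(d+2)}$.*

If $\gamma\ge\ln J$, then $J/2\le P\le J$. Otherwise $P=n/\ln(en)$. Substitution gives the following rates.

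**Corollary 1.** *Fix $d\ge3$ and $W$. With $J\ge2$ resources of capacity $\gamma$, the optimal worst-case fluid and hindsight regrets per cycle are both*

$$\Theta\big(J^{\frac d{d+2}}\sqrt{\gamma\ln J}\big)\ \text{ if }\gamma\ge\ln J,\qquad\Theta\big((\gamma J)^{\frac d{d+2}}(\ln J)^{\frac2{d+2}}\big)\ \text{ if }\gamma<\ln J.$$

For $d=2$, we leave the power of the logarithm open.

Theorem 2 applies to learning algorithms, since they earn at most $V^*$. Theorem 1 carries over to estimated rewards.

**Corollary 2.** *Let estimates of the form (1) be fixed in advance, with error at most $\delta$ on every feasible match. Then RP run on these estimates has fluid regret at most $CK\Phi_d+2Kn\delta$.*

*Proof.* Total capacity is $Kn$. Replacing the estimates by the true rewards therefore changes both the value of (2) and the value of the policy by at most $Kn\delta$. □

## 5. Retention Subroutine

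In Sections 5 and 6 we fix a service cycle and index its slots by $j$. Slot $j$ has capacity $c_j\le b$, price $p_j$, and an expected number $m_j\le c_j$ of planned customers. We identify a planned customer with the triple $\omega=(i,t,j)$.

A slot must fill its quota with high probability. It must also forward a stream whose variability is small on every subset of customers, because different subsets go to different pools. We achieve both by raising the release probability gradually.

### 5.1. Precise steps

**Algorithm 1 (Retention at slot $j$).** If $m_j<8w$, set the quota to $q_j=0$ and forward everyone. Otherwise set $q_j=\lfloor m_j\rfloor-6w$ and $n_0=q_j-w$, and proceed as follows.

1. The *closing period* is a final time interval in which $8w$ of the slot's customers are expected. Release each customer in this period independently with probability $1/2$. All other customers, including those before the period, are *candidates*. Number them in order of arrival.
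2. Serve candidates $1,\dots,n_0$. Independently for $l=1,\dots,w$, release exactly one of candidates $n_0+l$ and $n_0+2w+1-l$ and serve the other. The first is released with probability $l/(2w+1)$. Release all later candidates.
3. Reject customers released before the closing period. Let $\bar m_j$ be the expected number released during it. Forward each of these independently with probability $\beta_j=\min\{1,(m_j-q_j)/\bar m_j\}$, and reject the rest.

The slot serves at most $q_j$ customers in this way.

### 5.2. The bounds

Let $\nu_j$ be the mean measure of the customers forwarded by slot $j$, with total mass $|\nu_j|$, and let $\nu=\sum_j\nu_j$. Let $X(S)$ be the number of forwarded customers in a set $S$.

**Lemma 2.**

*(i) $|\nu_j|\le m_j-q_j$ and $|\nu|\le16wP$.*

*(ii) The expected number of customers rejected by Algorithm 1 in one cycle is at most $4\sqrt n$.*

*(iii) There is an absolute constant $C_0$ such that, for every measurable $S$ and $\theta\in[0,1]$,*

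$$E\,e^{-\theta(X(S)-\nu(S))}\le e^{C_0v\theta^2\nu(S)}.$$

The proof is in Appendix A.

## 6. Pooling Subroutine

### 6.1. The loss from substitution

A planned customer has *surplus* $u=r-p\in[0,2]$, evaluated at the planned slot. If the customer instead receives a slot with reward $r'$ and price $p'$, the *substitution loss* is $\ell=u+p'-r'$.

Divide the planned customers of cycle $k$ into two classes. For those with $t>k-1$, order the cycle's slots by increasing service time. For those with $t\le k-1$, order them by decreasing service time. Break ties arbitrarily. Since $W\ge1$, both classes have the following property:

$$\text{for a customer planned for slot }j,\text{ every slot }j'\succeq j\text{ is feasible.} \tag{3}$$

We treat each class separately. Define

$$\psi_j(x)=\max_{j'\succeq j}\{x^\top y_{j'}+as_{j'}-p_{j'}\},\qquad H_j(z)=\min_x\Big\{\psi_j(x)+\tfrac12|x-z|^2\Big\}.$$

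The function $H_j$ is the envelope of Moreau (1965), so it is convex with a 1-Lipschitz gradient. It is nonincreasing in $j$, and $|H_j(z)|\le|z|+4$.

The *location* of $\omega=(i,t,j)$ is $z=x_i+y_j\in[-2,2]^d$. This is the change of variables of Minty (1962).

**Lemma 3.** *Let $j\preceq j'$ and $D=H_j-H_{j'}$.*

*(i) Suppose two planned triples of the class have slots $j,j'$ and locations $z,z'$. Giving the first a unit of slot $j'$ has loss $\ell\le D(z)+\frac12|z-z'|^2$.*

*(ii) For all $z,z'\in\mathbb R^d$, we have $0\le D(z')\le2D(z)+|z-z'|^2$.*

*Proof.* (i) Let $(x,y)$ and $(x',y')$ be the features of the two triples. By Lemma 1 and (3), slot $j$ attains $\psi_j(x)$ and slot $j'$ attains $\psi_{j'}(x')$. Hence

$$\ell=\psi_j(x)-\psi_{j'}(x')-(x-x')^\top y'.$$

Since $y$ is a subgradient of $\psi_j$ at $x$, we have $H_j(z)=\psi_j(x)+\frac12|y|^2$. Using $x'$ in the definition of $H_{j'}$ gives $H_{j'}(z)\le\psi_{j'}(x')+\frac12|y'+z-z'|^2$. Subtracting and expanding,

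$$D(z)\ge\ell+\tfrac12|y-y'|^2-\tfrac12|z-z'|^2 .$$

(ii) Smoothness of $H_j$ and convexity of $H_{j'}$ give $D(z\pm\xi)\le D(z)\pm\nabla D(z)^\top\xi+\frac12|\xi|^2$. Add these two inequalities with $\xi=z'-z$, and use $D(z-\xi)\ge0$. □

Part (ii) is a form of the inequality of Glaeser (1963). It lets us evaluate $D$ at one point of a small cube, where successive differences telescope.

### 6.2. Precise steps

Let $\kappa=2^{d+2}$, and let $G$ be the largest integer with $\kappa^G\le P$. Then $\Lambda/C\le G+1\le\Lambda$. At level $g\in\{0,\dots,G\}$, partition $[-2,2]^d$ into $2^{dg}$ dyadic cubes. With $C_1=C_0+1+\ln(2\kappa)$, set

$$M_g=C_1^2w\kappa^{G-g},\qquad B_g=C_1\sqrt{vM_g(g+1)},\qquad F_G=M_G,\qquad F_g=\kappa B_{g+1}\ \ (g<G).$$

A level-$g$ pool will cover demand $M_g$, receive $F_g$ units on average, and pass on $B_g$ of them. From $v(G+1)\le w\le Cv(G+1)$ and $vw\kappa^G\le3bP\le6n$, we obtain

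$$B_{g+1}\le B_g\le F_g\le CB_g,\qquad B_g\le C\sqrt{n\kappa^{-g}(g+1)}. \tag{4}$$

**Algorithm 2 (Pooling).**

1. *Build pools* for each class, in the order $g=G,\dots,0$.
   - At level $G$, the *items* are the planned triples, and the *pivot* of a triple is its slot. At level $g<G$, the items are the pools of level $g+1$.
   - In each level-$g$ cube, sort the items located there by pivot. Cut them into consecutive blocks $E_1,\dots,E_L$ and an incomplete remainder. A block has $\nu$-mass $M_G$ if $g=G$, and contains $\kappa$ items otherwise. Exact masses are attainable because $\nu$ has no atoms.
   - For each $l<L$, create a pool in this cube whose pivot is the last pivot in $E_l$. It is the *demand parent* of the items in $E_l$ and the *supply parent* of the items in $E_{l+1}$.
2. *Label units.* Each of the $c_j-q_j$ units outside the quota of slot $j$ independently draws a triple from $\nu_j/(c_j-q_j)$. With the remaining probability it gets no label and is not used. This step is shared by the two classes, and the label determines the unit's class.
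3. *Stock pools.* A labelled unit enters the supply parent of its label. On entering a level-$g$ pool, it stays there with probability $1-B_g/F_g$. Otherwise it moves to that pool's supply parent. It is discarded if a required parent does not exist.
4. *Serve customers.* A forwarded customer enters the demand parent of the customer's triple. The customer takes a remaining unit there if one exists, and otherwise moves to that pool's demand parent. The customer is rejected if a required parent does not exist.

Steps 1–3 are completed before any arrival. Pivots weakly increase along a customer's path and weakly decrease along a unit's path. A customer therefore meets only units of slots $j'\succeq j$, and every match is feasible by (3).

### 6.3. Upper bound on the regret of RP

Fix a class. For a pool $\alpha$ at level $g$, let $\mathcal T_\alpha$ consist of $\alpha$ and all pools that lead to it through demand parents. The triples that lead to $\alpha$ in this way form a set $S_\alpha$ of $\nu$-mass $M_g$. These sets are disjoint within a level. By Lemma 2(i), level $g$ therefore has at most $C\kappa^g$ pools.

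Let $U_\alpha$ be the number of units stocked at $\alpha$ that are never used.

**Lemma 4.** *For a level-$g$ pool $\alpha$, we have $EU_\alpha\le B_g(2\kappa)^{-g}$. The expected numbers of units and of customers that enter $\alpha$ are both at most $CB_g$.*

*Proof.* The labels have mean measure $\nu$. By induction from level $G$, a level-$g$ pool receives $F_g$ units in expectation, passes on $B_g$, and stocks $F_g-B_g$. The total stock $T_\alpha$ in $\mathcal T_\alpha$ is thus a sum of independent Bernoulli variables, independent of the arrivals, with mean

$$\sum_{l=g}^G\kappa^{l-g}(F_l-B_l)=M_g-B_g .$$

If $U_\alpha>0$, then every forwarded customer in $S_\alpha$ was served within $\mathcal T_\alpha$. Hence $U_\alpha\le(T_\alpha-X(S_\alpha))^+$. For $\theta\in(0,1]$, the inequality $x^+\le e^{\theta x}/\theta$ and Lemma 2(iii) give

$$EU_\alpha\le\theta^{-1}\exp\{-\theta B_g+(C_0+1)v\theta^2M_g\}.$$

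Take $\theta=\sqrt{(g+1)/(vM_g)}\le1$. Then $\theta^{-1}\le B_g$ and the exponential equals $(2\kappa)^{-(g+1)}$. This proves the first claim.

The customers who enter $\alpha$ are those in $S_\alpha$ who were not served in $\mathcal T_\alpha\setminus\{\alpha\}$. Their expected number is

$$F_g+\sum_{\alpha'\in\mathcal T_\alpha\setminus\{\alpha\}}EU_{\alpha'}\le F_g+\sum_{l>g}\kappa^{l-g}B_l(2\kappa)^{-l}\le F_g+B_g .$$

Now apply (4). □

**Lemma 5.** *In one cycle and class, the expected number of customers rejected by Algorithm 2 and the expected total substitution loss are each at most $C\sum_{g=0}^G2^{dg}B_g$.*

*Proof.* **Rejections.** Forwarded customers and labelled units have the same expected number, so it suffices to count labelled units that go unused. There are three kinds.

- Labels without a supply parent have mass at most $2M_G\le CB_G$ in each level-$G$ cube.
- A level-$g$ pool without a supply parent discards $B_g$ units in expectation. For $g\ge1$ there are at most $2\kappa$ such pools in each level-$(g-1)$ cube. At level $0$ there are at most $C$ pools.
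- By Lemma 4, unused stock at level $g$ has expectation at most $C\kappa^gB_g(2\kappa)^{-g}\le CB_g$.

Summing these contributions proves the first claim.

**Substitution loss.** Consider the pool $\alpha$ formed from blocks $E_l$ and $E_{l+1}$. Let $j^-$ be the first pivot of $E_l$, let $j^+$ be the last pivot of $E_{l+1}$, and let $z_\alpha$ be the center of the pool's cube. Set

$$\Delta_\alpha=H_{j^-}(z_\alpha)-H_{j^+}(z_\alpha)\ge0 .$$

Within a cube, the ranges $[j^-,j^+]$ for odd $l$ overlap at most at endpoints, and the same holds for even $l$. Since $H_j(z_\alpha)$ is bounded and monotone in $j$,

$$\sum_{\alpha\text{ of one level and cube}}\Delta_\alpha\le C. \tag{5}$$

Suppose a customer with slot $j$ and location $z$ takes a unit whose label has slot $j'$ and location $z'$. Let the match occur in a level-$g$ pool with pivot $j_*$. Write $\alpha_G,\dots,\alpha_g$ for the customer's path and $\alpha'_G,\dots,\alpha'_g$ for the unit's path.

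Split $H_j(z)-H_{j_*}(z)$ at the successive pivots on the customer's path. The step into $\alpha_l$ lies within the range $[j^-,j^+]$ of $\alpha_l$, and $z$ lies in its cube. Lemma 3(ii) therefore gives

$$H_j(z)-H_{j_*}(z)\le\sum_{l=g}^G(2\Delta_{\alpha_l}+C4^{-l}).$$

The same argument on the unit's path gives

$$H_{j_*}(z')-H_{j'}(z')\le\sum_{l=g}^G(2\Delta_{\alpha'_l}+C4^{-l}).$$

We have $|z-z'|^2\le C4^{-g}$. Use Lemma 3(ii) to move the second bound from $z'$ to $z$, and then apply Lemma 3(i):

$$\ell\le C\sum_{l=g}^G\big(4^{-l}+\Delta_{\alpha_l}+\Delta_{\alpha'_l}\big).$$

All losses are thus covered if each level-$g$ pool $\alpha$ charges $C(4^{-g}+\Delta_\alpha)$ to every customer and unit that enters it. By Lemma 4 and (5), the expected charge at level $g$ is at most $CB_g(\kappa^g4^{-g}+2^{dg})\le C2^{dg}B_g$. □

*Proof of Theorem 1.* Let $R$ be the total number of planned customers that RP rejects. Let $\hat m_j$ be the expected number of used units of slot $j$. By Lemma 2(i), $\hat m_j\le q_j+|\nu_j|\le m_j$. Summed over the slots of all cycles, $\sum_j(m_j-\hat m_j)=ER$.

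The value $V^{LP}$ is the expected sum of $u+p$ over planned customers. Therefore

$$V^{LP}-V^{RP}=E\sum_{\text{served}}\ell+E\sum_{\text{rejected}}u+\sum_jp_j(m_j-\hat m_j)\le E\sum_{\text{served}}\ell+4ER .$$

Customers served by Algorithm 1 have $\ell=0$. Lemma 2(ii), Lemma 5 and (4) now give

$$V^{LP}-V^{RP}\le CK\sqrt n\sum_{g=0}^G2^{(d-2)g/2}\sqrt{g+1}.$$

The sum is bounded for $d=1$ and is at most $\Lambda^{3/2}$ for $d=2$. For $d\ge3$ it is at most $C\sqrt\Lambda\,P^{(d-2)/(2d+4)}$, because $2^G\le P^{1/(d+2)}$. □

## 7. Lower bound for any online algorithm

Throughout this section $a=-1/(16W)$. The building block is the protection-level trade-off of Littlewood (1972), in the following quantitative form.

**Lemma 6.** *Let $N$ be Poisson with integer mean $m\ge1$, let $Z=(m-N)^+$, and let $0<\epsilon\le1/16$. There is an absolute constant $c>0$ such that, for all $f\ge0$,*

$$\epsilon f+\tfrac18E(Z-f)^+\ge\epsilon EZ+c\,\epsilon\sqrt{m\min\{m,\ln(1/\epsilon)\}} .$$

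The proof is in Appendix B.

### 7.1. The instance

Let $h=2^G$, and take the grid

$$\mathcal Z=\frac1{2h\sqrt d}\{h+1,\dots,2h\}^d .$$

Its points have norms between $1/2$ and $1$. Divide each cycle into $h^2$ equal *rounds*. Divide each round into $h^d$ equal left-open intervals, one for each grid point, always in the same order.

Each interval defines a *site* $\sigma$, with that grid point $z_\sigma$ as its feature and the right endpoint $s_\sigma$ as its service time. A site consists of $\lfloor J/h^{d+2}\rfloor$ resources, so its capacity is $m=\gamma\lfloor J/h^{d+2}\rfloor$. Any remaining resources have feature zero and cannot earn a positive reward.

During the interval of site $\sigma$, only customers with feature $z_\sigma$ arrive. Their number $N_\sigma$ is Poisson with mean $m$. We call them the site's *own* customers.

Give site $\sigma$ the price $p_\sigma=\frac12|z_\sigma|^2\in[\frac18,\frac12]$. Give an own customer arriving at time $t$ the surplus $u=p_\sigma+a(s_\sigma-t)\in[0,\frac12]$. Matching this customer to a feasible site $\sigma'$ earns

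$$u+p_{\sigma'}-\Big[\tfrac12|z_\sigma-z_{\sigma'}|^2+|a|(s_{\sigma'}-s_\sigma)\Big]. \tag{6}$$

Here $s_{\sigma'}\ge s_\sigma$. If $\sigma'\ne\sigma$, then either the features differ or the service times are at least $h^{-2}$ apart. The bracket is then at least $\epsilon:=1/(16dWh^2)$.

Let $\bar V=E\sum u+m\sum_\sigma p_\sigma$, where the first sum is over all customers. Sending everyone to their own site is feasible in (2), so $V^{LP}\ge\bar V$.

### 7.2. The bounds

**Lemma 7.** *On this instance, $\bar V-V^*\ge cKh^d\sqrt{m\Lambda}$.*

*Proof.* Fix an online policy, and let $O_\sigma$ be the number of other sites' customers that it assigns to $\sigma$. All of them arrive before the interval of $\sigma$, so $O_\sigma$ is independent of $Z_\sigma=(m-N_\sigma)^+$. At least $(Z_\sigma-O_\sigma)^+$ units of the site go unused. By (6),

$$\bar V-V^{Alg}\ge\sum_\sigma E\Big[\epsilon O_\sigma+\tfrac18(Z_\sigma-O_\sigma)^+\Big]. \tag{7}$$

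Condition on $O_\sigma$ and apply Lemma 6 to each of the $Kh^{d+2}$ sites. The claim follows from $m\ge n/(2P)\ge\Lambda/2$ and $\ln(1/\epsilon)\ge G+1\ge\Lambda/C$. □

A hindsight planner needs no insurance bookings and avoids the logarithm.

**Lemma 8.** *If $d\ge3$, then on this instance $\bar V-V^{HS}\le CKh^d\sqrt m$.*

The proof is in Appendix C.

*Proof of Theorem 2.* We first show that, for every $d$, some instance has

$$V^{HS}-V^*\ge cK\sqrt n. \tag{8}$$

Give all resources the same unit feature vector $y$ and offset $1$, and fix a small $\eta>0$. In cycle $k$, *standby* customers with feature $(1-|a|)y$ arrive in $(k-2\eta,k-\eta]$, with mean number $1/\eta$. *Regular* customers with feature $y$ then arrive in $(k-\eta,k]$. Their number $N$ has mean $n$. Let $Z=(n-N)^+$.

A unit of cycle $k$ earns at most $1$ from a regular customer of that cycle. It earns at most $1-|a|$ from anyone else, and all such customers arrive earlier. Hence

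$$V^*/K\le n-\inf_{f\ge0}\{|a|f+E(Z-f)^+\}.$$

In hindsight, we can serve regular customers first and fill the remaining units with standby customers. This gives $V^{HS}/K\ge n-|a|EZ-o(1)$ as $\eta\to0$. Lemma 6 with $\epsilon=|a|$ proves (8) for small $\eta$.

Now return to the instance of Section 7.1. Since $h^{d+2}>P/\kappa$ and $m\ge n/(2P)$,

$$h^d\sqrt{m\Lambda}\ge c\sqrt{n\Lambda}\,P^{\frac{d-2}{2d+4}}. \tag{9}$$

Part (b) follows from (8), (9) and Lemma 7. Part (a) for $d=1$ is (8).

For $d\ge3$, Lemmas 7 and 8 give

$$V^{HS}-V^*\ge Kh^d\sqrt m\,(c\sqrt\Lambda-C).$$

With (9), this proves (a) when $\Lambda$ exceeds a threshold depending only on $d$ and $W$. Below the threshold, $\Phi_d/\sqrt n$ is bounded in terms of $d$ and $W$, so (8) proves (a).

For (c), modify the instance. Take $h=\lfloor J^{1/(d+2)}\rfloor$ and move every service time to the end of its round. Let each grid type arrive at the constant rate $mh^2$. A customer's own site is the one with the same feature in the current round. Then (6), (7) and $V^{LP}\ge\bar V$ still hold. Without using independence, each term of (7) is at least

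$$\epsilon EZ_\sigma=\epsilon m\Pr(N_\sigma=m)\ge\epsilon\sqrt m/e .$$

Since $m\ge\gamma$, summing over sites proves (c). □

## Appendix A: Proof for Lemma 2

(i) The choice of $\beta_j$ gives $|\nu_j|\le m_j-q_j$, and $|\nu_j|\le8w$ by construction. If $P=J$, a cycle has at most $J+n/b\le2P$ slots. Otherwise $P=n/\ln(en)$. Then $\ln(en)\le2\Lambda\le w$, so $n\le wP$. In both cases $|\nu|\le16wP$, and at most $2P$ slots have $m_j\ge8w$.

(ii) Only slots with $m_j\ge8w$ reject anyone. For such a slot, let $N_1$ be the number of candidates before the closing period and $N_2$ the total number of candidates. They are Poisson with means $m_j-8w$ and $m_j-4w$.

At most $(N_1-n_0)^+$ customers are rejected before the closing period, and $n_0\ge EN_1+w-1$. The expected number rejected during it is

$$(\bar m_j-m_j+q_j)^+\le q_j-E[\text{number served}]\le E(n_0+2w-N_2)^+,$$

and $n_0+2w\le EN_2-w$.

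A Poisson variable $N$ with mean at most $b$ satisfies $Ee^{\pm(N-EN)/v}\le e^{b/v^2}=e^\Lambda$. Using $x^+\le ve^{x/v}$, each of the two expectations is at most $ve^{\Lambda-(w-1)/v}\le ve^{1-\Lambda}=v/P$. Summing over at most $2P$ slots gives $4v\le4\sqrt n$.

(iii) Slots are independent, so it suffices to treat one. If $m_j<8w$, the forwarded stream is Poisson and the claim is immediate.

Otherwise, regard the forwarding coin in Step 3 as a mark attached to every customer in advance. Let $S'$ be the set of marked customers that lie in $S$, arrive in the closing period and have a successful coin. Let $2\rho$ be their expected number. Then $\rho\le4w$ and $\rho\le\nu_j(S)$.

The number of customers in $S'$ released in Step 1 is Poisson with mean $\rho$, and is independent of the candidates. It remains to treat the number $X'$ of released candidates in $S'$.

Let $\varphi(l)$ be the probability that candidate number $l$ is released. It is $(l-n_0)/(2w+1)$, truncated to $[0,1]$. Let $R(t)$ be one plus the number of candidates strictly before $t$. Let $\mu$ be the intensity measure of the candidates, so that $\mu(S')=\rho$. Put

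$$Y=\int_{S'}\varphi(R(t))\,d\mu,\qquad X'-Y=Q_1+Q_2,$$

where $Q_1$ collects the contributions of candidate numbers at most $n_0+w$, and $Q_2$ collects the rest.

Within either range of numbers, the release decisions are independent. In the filtration that reveals the arrivals and only that range's decisions, $Q_i$ is therefore a counting process minus its continuous compensator. The compensator is at most $\rho$. Hence $EX'=EY$, and the exponential supermartingale gives

$$Ee^{-\theta Q_i}\le e^{(e^{-\theta}-1+\theta)\rho}\le e^{\theta^2\rho/2}\qquad(\theta\ge0).$$

Now let $0\le\theta\le3$ and $\zeta=\theta\rho/(2w)\le6$. Let $R'(t)$ be an independent copy of $R(t)$. Jensen's inequality, symmetrization and the Lipschitz bound on $\varphi$ give

$$Ee^{-\theta(Y-EY)}\le\sup_tEe^{-\theta\rho[\varphi(R(t))-E\varphi(R(t))]}\le\sup_tE\cosh\big(\zeta(R(t)-R'(t))\big)\le e^{2b(\cosh\zeta-1)}.$$

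The last exponent is at most an absolute constant times $b\zeta^2$, and $b\zeta^2\le\theta^2\rho b/w\le v\theta^2\rho$. Hölder's inequality with exponent three, applied to $Q_1$, $Q_2$ and $Y-EY$, completes the proof. □

## Appendix B: Proof for Lemma 6

We have

$$\epsilon f+\tfrac18E(Z-f)^+-\epsilon EZ\ge\epsilon E(f-Z)^++\tfrac1{16}E(Z-f)^+.$$

Put $\chi=\min\{m,\frac14\ln(1/\epsilon)\}\ge\frac12$ and $l_0=\lceil\sqrt{m\chi}\,\rceil$. Then $l_0\le m$ and $l_0\le2\sqrt{m\chi}$. It suffices to bound the right side below by $c\epsilon l_0$.

A Poisson variable with integer mean has that mean as a median, so $\Pr(Z=0)\ge\frac12$. If $f\ge l_0/2$, the first term is therefore at least $\epsilon l_0/4$.

Suppose $f<l_0/2$. For $1\le l\le l_0$,

$$\Pr(Z=l)=\Pr(N=m)\prod_{i=0}^{l-1}\Big(1-\frac im\Big)\ge\frac{e^{-l^2/m}}{e\sqrt m}\ge\frac\epsilon{e\sqrt m}.$$

Here we used Stirling's bound and $\sum_{i<l}\ln(1-i/m)\ge\int_0^l\ln(1-x/m)\,dx\ge-l^2/m$. It follows that

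$$E(Z-f)^+\ge\frac{\epsilon\,l_0^2}{8e\sqrt m}\ge c\epsilon l_0,$$

because $l_0\ge\sqrt{m/2}$. □

## Appendix C: Proof for Lemma 8

We build a hindsight matching within each cycle, in stages $g=0,\dots,G$. At stage $g$, partition the grid into dyadic boxes with $2^g$ points per side. Each box has *nodes* indexed by $l=1,\dots,L_g$, where

$$L_0=h^2,\qquad L_g=(\lfloor L_{g-1}/4\rfloor-1)^+.$$

The stage-$0$ nodes are the sites, indexed by round. Each holds its own customers and units.

For $g\ge1$, node $l$ of a box collects from the stage-$(g-1)$ nodes inside that box. It takes the unserved customers of those with indices $4l-3,\dots,4l$, and the unused units of those with indices $4l+1,\dots,4l+4$. Every node matches as many of its customers and units as possible.

**Feasibility.** By induction on the stage, a customer held at index $l$ comes from an earlier round than a unit held at any index $l'>l$. For $g\ge1$ this also holds when $l'=l$. Since $W\ge1$, all matches are feasible.

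**Imbalances.** Let $Y$ be the number of customers minus the number of units held by a stage-$g$ node. It depends only on sites in the node's box within a stretch of at most $3\cdot4^g$ rounds, and hence on at most $3\kappa^g$ sites.

All imbalances of one stage are the same function of translates of the i.i.d. array $(N_\sigma)$, so they have a common law. Write $Y_g$ for a variable with this law. Then $EY_0=0$ and

$$EY_g=\kappa EY_{g-1}^+-\kappa EY_{g-1}^-=\kappa EY_{g-1}=0 .$$

If one imbalance rises by one, its node has either one more unserved customer or one fewer unused unit. At most one imbalance of the next stage then changes, and it rises by one. Thus $Y$ is 1-Lipschitz in each $N_\sigma$. The Efron–Stein inequality bounds its variance by the sum of the variances of these inputs, so

$$E|Y_g|\le\sqrt{3\kappa^gm}.$$

**Loss.** By (6), the shortfall from $\bar V$ consists of the brackets of the matches, plus at most $1/2$ for each unserved customer and unused unit.

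Matches at stage $0$ have bracket zero. At stage $g\ge1$, there are at most $h^{d+2}\kappa^{-g}$ nodes. Each makes at most $C\sqrt{\kappa^gm}$ matches in expectation, with bracket at most $C4^g/h^2$.

At each stage, including the last, each of the $(h/2^g)^d$ boxes has at most seven nodes whose leftover customers are not collected. It also has at most seven nodes whose leftover units are not collected.

The expected loss per cycle is therefore at most

$$C\sum_{g=0}^G\sqrt{\kappa^gm}\,\Big(h^d\kappa^{-g}4^g+h^d2^{-dg}\Big)\le Ch^d\sqrt m\sum_{g\ge0}2^{(2-d)g/2}.$$

The series converges for $d\ge3$. □
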